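\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{C\arabic{condition}}

\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\KK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Consistency of the tail estimator in the Cox model]{An elementary proof of the consistency of the tail index estimator in the Cox model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Grama and Jaun\^atre estimate small survival probabilities in the Cox model by fitting a Pareto tail to the baseline distribution. Their main results are a Kullback-Leibler bound for the estimated tail index and the consistency of this estimator. We give two short proofs, one for each result. The consistency follows from Fubini's theorem and Chebyshev's inequality, under weaker assumptions. The Kullback-Leibler bound follows, without its term $\ln n$, from the fact that the number of failures and the time at risk vary in opposite directions. The rate of convergence in the Hall model is obtained as an application.
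\end{abstract}

\maketitle

\section{Introduction}

In the proportional hazards model of \cite{Cox}, the usual non-parametric estimator of the survival function carries no information beyond the largest observation. The remedy proposed in \cite{GJ} is to replace the baseline distribution above a threshold by a Pareto law, whose index $\theta$ is estimated by a weighted and censored version of the estimator of \cite{Hill}. For the estimation of the tail index from censored data without covariates, see \cite{BGDF} and \cite{EFG}.

The purpose of this note is to simplify the proofs of the two main results of \cite{GJ}: the bound on the Kullback-Leibler loss (Theorem 2.1 there) and the consistency (Theorem 2.2 there). The only proofs that we know are the original ones, which follow \cite{GS} and \cite{GTP}. They first control the likelihood ratio at a fixed parameter. They pass to the estimated parameter by solving an auxiliary optimization problem for each of the $n$ possible numbers of failures, at the cost of a term $\ln n$. The consistency then requires a Chernoff bound for the number of failures and a long estimate of a $\chi^2$-entropy between censored laws.

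Our proof of the consistency uses none of these steps. The estimator is the ratio of a time at risk to a number of failures. Under the von Mises condition, the numerator is close to $\theta$ times the hazard accumulated by the sample above the threshold. This accumulated hazard has the same mean as the number of failures, and both variances are at most twice this mean. Chebyshev's inequality ends the proof. For the Kullback-Leibler bound we note that, once the censoring times are fixed, longer lives give fewer failures and more time at risk. Consequently, the loss can be large only if one of these two real variables lies far in the tail of its own distribution.

Several ingredients are borrowed. The equality of the two means is the basic identity of the counting process approach, see \cite{Aalen} and \cite{ABGK}. Its use for parametric hazards goes back at least to \cite{Borgan}. The closest argument is in \cite[Example 2.1]{Hjort}, where the ratio of failures to time at risk is shown to converge to a weighted mean of the true hazard, for identically distributed data on a fixed bounded interval. Here the laws differ and the interval moves to infinity. The comparison with an exactly Pareto tail through the $\chi^2$-entropy comes from \cite{GS}, \cite{GTP} and \cite{GJ}, as does the use of Markov's inequality for a likelihood ratio. For uncensored exponential families, a bound without $\ln n$ is known, see \cite{PS}. Splitting an exponential moment by monotonicity is also a standard device, see \cite{DR}. We have not seen it applied to the number of failures and the time at risk as in Lemma \ref{Lexp}. No result of these papers is assumed in our proofs.

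Section \ref{main} describes the model and states the two theorems. Section \ref{hall} applies the second one to the Hall model. All the proofs are in Appendix \ref{proofs}.

\section{Main results}\label{main}

\subsection{Notations and model}

The setting is that of \cite{GJ}. The individual $i\in\{1,\dots,n\}$ has a nonrandom covariate $z_i$, a failure time $X_i$ and a censoring time $C_i$. These $2n$ times are independent and have positive densities on $[x_0,\infty)$, where $x_0\geq0$. One observes
\[
t_i=\min\{X_i,C_i\}\quad\text{and}\quad \delta_i=\one_{X_i\leq C_i}.
\]
The hazard and survival functions of $X_i$ are
\[
h_i(t)=r_ih_0(t),\qquad S(t\,|\,z_i)=S_0(t)^{r_i},\qquad r_i=e^{\beta\cdot z_i},
\]
where $S_0(t)=\exp(-\int_{x_0}^th_0(u)du)$ is unknown and, as in \cite{GJ}, the parameter $\beta$ is known. We write $S_C(\cdot\,|\,z_i)$ and $h_C(\cdot\,|\,z_i)$ for the survival and hazard functions of $C_i$.

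A threshold is a positive number $\tau\geq x_0$. For $\theta>0$, the baseline with Pareto tail beyond $\tau$ is
\[
S_{0,\tau,\theta}(t)=
\begin{cases}
S_0(t)&\text{if } t\leq\tau,\\
S_0(\tau)\,(t/\tau)^{-1/\theta}&\text{if } t>\tau.
\end{cases}
\]
Let $\PP$ be the true probability measure and let $\QQ$ be the one obtained when $S_0$ is replaced by $S_{0,\tau,\theta}$, the censoring being unchanged. The laws of $(t_i,\delta_i)$ under $\PP$ and $\QQ$ are equivalent, and are denoted by $P_i$ and $Q_i$.

\subsection{The estimator}

The number of failures above $\tau$ and the weighted time at risk above $\tau$, on the logarithmic scale, are
\[
\widehat n_\tau=\sum_{t_i>\tau}\delta_i
\quad\text{and}\quad
W_\tau=\sum_{t_i>\tau}r_i\ln\frac{t_i}{\tau}.
\]
The estimator of \cite{GJ} is
\[
\widehat\theta_\tau=W_\tau/\widehat n_\tau .
\]
We put $\widehat\theta_\tau=\infty$ when $\widehat n_\tau=0$, and we set $m_\tau=\EE\,\widehat n_\tau>0$.

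\subsection{Consistency of $\widehat\theta_\tau$}

The loss is the Kullback-Leibler divergence between Pareto laws,
\[
\KK(\theta',\theta)=\frac{\theta'}{\theta}-1-\ln\frac{\theta'}{\theta},
\]
and the error of the Pareto approximation is measured by
\[
D_{\tau,\theta}=\sum_{i=1}^n\chi^2(P_i,Q_i),
\qquad
\chi^2(P,Q)=\int\Big(\frac{dP}{dQ}\Big)^2dQ-1 .
\]
The first result needs no assumption on the tail of $S_0$.

\begin{theorem}\label{thKL}
For every $n\geq1$, every threshold $\tau$, every $\theta>0$ and every $x\geq0$,
\[
\PP\Big(\widehat n_\tau\geq1,\ \ \KK(\widehat\theta_\tau,\theta)>\frac{2D_{\tau,\theta}+x}{\widehat n_\tau}\Big)\leq 2e^{-x/4}.
\]
\end{theorem}

In \cite{GJ}, the relation $a_n=O_\PP(b_n)$ means that $\PP(a_n>cb_n,\,b_n<\infty)\to0$ for some constant $c$. The choice $x=8\ln n$ therefore gives Theorem 2.1 of \cite{GJ},
\[
\KK(\widehat\theta_\tau,\theta)=O_\PP\Big(\frac{D_{\tau,\theta}+4\ln n}{\widehat n_\tau}\Big),
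\]
with $c=2$. Moreover, $\tau$ and $\theta$ may depend on $n$, and $\ln n$ may be replaced by any sequence tending to infinity.

We turn to the consistency. The censoring rate above $\tau$ is
\[
q_F(\tau\,|\,z_i)=\PP(\delta_i=0\,|\,t_i>\tau).
\]
We keep two of the conditions of \cite{GJ}.

\begin{condition}\label{Crate}
For some $q_0<1$ and all sufficiently large $\tau$, one has $\sup_i q_F(\tau\,|\,z_i)\leq q_0$.
\end{condition}

\begin{condition}[von Mises]\label{Cmises}
For some $\theta>0$,
\[
\rho_\tau:=\sup_{t>\tau}\Big|th_0(t)-\frac1\theta\Big|\to0\quad\text{as}\quad\tau\to\infty.
\]
\end{condition}

\begin{theorem}\label{thCons}
Under \ref{Crate} and \ref{Cmises}, let the thresholds $\tau_n\to\infty$ be such that
\begin{equation}\label{atrisk}
\sum_{i=1}^nS(\tau_n\,|\,z_i)\,S_C(\tau_n\,|\,z_i)\to\infty .
\end{equation}
Then $\widehat\theta_{\tau_n}\to\theta$ in probability. More precisely, even without \ref{Crate} and \ref{Cmises}, for every $n$, every threshold $\tau$ with $\theta\rho_\tau\leq1/2$ and every $\varepsilon\in(0,1/2]$,
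\begin{equation}\label{finite}
\PP\Big(\Big|\ln\frac{\widehat\theta_\tau}{\theta}\Big|>2\theta\rho_\tau+4\varepsilon\Big)\leq\frac{3}{\varepsilon^2m_\tau}.
\end{equation}
\end{theorem}

This contains Theorem 2.2 of \cite{GJ}, which also assumes that the covariates are bounded and that $n\rho_{\tau_n}^2\to0$. Note that the final bound in the proof given there contains $\ln n$ divided by the sum in \eqref{atrisk}. That argument thus needs the sum to grow faster than $\ln n$, whereas \eqref{finite} covers every rate of growth.

\section{The rate of convergence in the Hall model}\label{hall}

The bound \eqref{finite} gives explicit rates when $\rho_\tau$ decreases polynomially, as in \cite{Hall}. In this section we assume that $0<\varrho_1\leq r_i\leq\varrho_2<\infty$ for all $i$, and we put $x_1=\max\{x_0,1\}$.

\begin{condition}\label{Chall}
For some $\theta,\alpha,c_1>0$ and all $t>x_1$,
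\[
|th_0(t)-1/\theta|\leq c_1t^{-\alpha\varrho_1/\theta}.
\]
\end{condition}

\begin{condition}\label{Ccens}
One has $\inf_iS_C(x_1\,|\,z_i)>0$ and, for some $\gamma,\mu,c_2>0$, all $i$ and all $t>x_1$,
\[
|th_C(t\,|\,z_i)-\gamma_i/\theta|\leq c_2t^{-\mu},
\]
where either (a) $\gamma_i=\gamma r_i$ for all $i$, or (b) $\gamma_i=\gamma$ for all $i$.
\end{condition}

For $j=1,2$, let $a_j=\varrho_j(1+\gamma)$ in case (a) and $a_j=\varrho_j+\gamma$ in case (b). Let $d=a_1+2\alpha\varrho_1$.

\begin{theorem}\label{thHall}
Suppose that \ref{Chall} and \ref{Ccens} hold and that $a_2\leq d$. Let $\tau_n=(n/\ln n)^{\theta/d}$. Then, for some constant $c$,
\[
\lim_{n\to\infty}\PP\Big(\KK(\widehat\theta_{\tau_n},\theta)\leq c\Big(\frac{\ln n}{n}\Big)^{1-a_2/d}\Big)=1 .
\]
\end{theorem}

Cases (a) and (b) give the thresholds and the rates of Theorems 3.1 and 3.2 of \cite{GJ}. Our conditions make explicit two points on which the proof in \cite{GJ} relies. The first is the uniform lower bound on $S_C(x_1\,|\,z_i)$, which is automatic if $x_0\geq1$ or if the censoring does not depend on the covariate. The second is the exponent in \ref{Chall}. The Hall condition is first stated in \cite{GJ} with the exponent $\alpha/\theta$, and then restated and used with the exponent $\alpha e^{\beta\cdot z}/\theta$. The latter form always implies \ref{Chall}. The former implies it when $\varrho_1\leq1$, for instance when $0$ is in the range of the covariate, but is not sufficient in general (see Remark \ref{counter}).

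\section{Conclusion}

The consistency of the tail index estimator in the Cox model depends only on two moments of the accumulated hazard, and the same computation gives the rates in the Hall model. The Kullback-Leibler bound is not needed for these results. It has a short proof of its own, which shows that its logarithmic term can be dropped. As in the theorems of \cite{GJ}, the regression parameter is known and the threshold is nonrandom throughout.

\appendix

\section{Proofs of the results}\label{proofs}

Sections \ref{pKL} and \ref{pCons} can be read independently of each other.

\subsection{Proof of Theorem \ref{thKL}}\label{pKL}

For $k,v>0$, set
\[
G(k,v)=v-k+k\ln(k/v).
\]

\begin{lemma}\label{Lexp}
Let $\xi_1,\dots,\xi_p$ be independent standard exponential variables, let $b_1,\dots,b_p$ be positive constants, and let
\[
N=\sum_{i=1}^p\one_{\xi_i\leq b_i},\qquad V=\sum_{i=1}^p\min\{\xi_i,b_i\}.
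\]
Then $\PP(N\geq1,\ G(N,V)>y)\leq4e^{-y/2}$ for every $y\geq0$.
\end{lemma}

\begin{proof}
Fix $k,v>0$ and put $u=k/v$, so that $u^ke^{(1-u)v}=e^{G(k,v)}$. The bounded functions
\[
f_i(s)=u^{\one_{s\leq b_i}}\quad\text{and}\quad g_i(s)=e^{(1-u)\min\{s,b_i\}},\qquad s\geq0,
\]
are both nondecreasing if $u\leq1$ and both nonincreasing if $u\geq1$. Hence $(f_i(s)-f_i(s'))(g_i(s)-g_i(s'))\geq0$. Integrating in $s$ and $s'$ against the exponential law gives Chebyshev's association inequality,
\[
\EE f_i(\xi_i)\;\EE g_i(\xi_i)\leq\EE\big[f_i(\xi_i)g_i(\xi_i)\big]=\int_0^{b_i}ue^{-us}ds+e^{-ub_i}=1 .
\]
Taking the product over $i$, we get $\EE u^N\;\EE e^{(1-u)V}\leq1$. Markov's inequality, applied to each of these two factors, yields
\begin{align*}
\PP(N\leq k)\,\PP(V\geq v)&\leq e^{-G(k,v)}\quad\text{if } k\leq v,\\
\PP(N\geq k)\,\PP(V\leq v)&\leq e^{-G(k,v)}\quad\text{if } k\geq v.
\end{align*}
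These inequalities hold for all $k,v>0$. Denote by $F_Y$ the distribution function of a real random variable $Y$. On the event $\{N\geq1,\ G(N,V)>y\}$, at least one of
\[
F_N(N),\quad F_{-N}(-N),\quad F_V(V),\quad F_{-V}(-V)
\]
is therefore at most $e^{-y/2}$. Since $\PP(F_Y(Y)\leq\varepsilon)\leq\varepsilon$ for any real random variable $Y$ and any $\varepsilon>0$, the lemma follows.
\end{proof}

To prove the theorem, we may assume that $D=D_{\tau,\theta}$ is finite. Let $B$ be the event in its statement. Under $\QQ$, condition on all the $C_i$ and all the indicators $\one_{X_i>\tau}$. This fixes the set $I=\{i:t_i>\tau\}$ and, for $i\in I$, the numbers $b_i=(r_i/\theta)\ln(C_i/\tau)>0$. The variables $\xi_i=(r_i/\theta)\ln(X_i/\tau)$, $i\in I$, are then independent and standard exponential, because
\[
\QQ(X_i>t\,|\,X_i>\tau)=(t/\tau)^{-r_i/\theta},\qquad t\geq\tau.
\]
For these variables $N=\widehat n_\tau$ and $V=W_\tau/\theta$, so that $G(N,V)=\widehat n_\tau\KK(\widehat\theta_\tau,\theta)$ when $N\geq1$. Lemma \ref{Lexp} gives $\QQ(B)\leq4e^{-D-x/2}$. By the Cauchy-Schwarz inequality and independence,
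\begin{align*}
\PP(B)&=\EE_\QQ\Big[\one_B\prod_{i=1}^n\frac{dP_i}{dQ_i}(t_i,\delta_i)\Big]
\leq\Big(\QQ(B)\prod_{i=1}^n\big(1+\chi^2(P_i,Q_i)\big)\Big)^{1/2}\\
&\leq\big(\QQ(B)\,e^{D}\big)^{1/2}\leq2e^{-x/4},
\end{align*}
which is the assertion. \qed

\subsection{Proof of Theorem \ref{thCons}}\label{pCons}

Since $X_i$ has the density $h_i(t)S(t\,|\,z_i)$ and is independent of $C_i$,
\begin{equation}\label{identity}
\PP(t_i>s,\ \delta_i=1)=\int_s^\infty h_i(t)\,\PP(t_i>t)\,dt,\qquad s\geq x_0 .
\end{equation}
Introduce the hazard accumulated above the threshold,
\[
A_i=\int_\tau^\infty h_i(t)\,\one_{t_i>t}\,dt,\qquad A=\sum_{i=1}^nA_i .
\]
By Fubini's theorem and \eqref{identity}, we have $\EE A=\EE\,\widehat n_\tau=m_\tau$ and
\begin{equation}\label{second}
\begin{aligned}
\EE A_i^2&=2\int_\tau^\infty h_i(s)\int_s^\infty h_i(t)\,\PP(t_i>t)\,dt\,ds\\
&\leq2\int_\tau^\infty h_i(s)\,\PP(t_i>s)\,ds=2\,\EE A_i .
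\end{aligned}
\end{equation}
Thus $\Var A\leq2m_\tau$. Also $\Var\widehat n_\tau\leq m_\tau$, as $\widehat n_\tau$ is a sum of independent indicators. By Chebyshev's inequality, outside an event of probability at most $3/(\varepsilon^2m_\tau)$,
\begin{equation}\label{good}
|A/m_\tau-1|\leq\varepsilon\quad\text{and}\quad|\widehat n_\tau/m_\tau-1|\leq\varepsilon .
\end{equation}
On the other hand, for every sample,
\[
|\theta A-W_\tau|=\Big|\sum_{t_i>\tau}r_i\int_\tau^{t_i}\big(\theta th_0(t)-1\big)\frac{dt}{t}\Big|\leq\theta\rho_\tau W_\tau .
\]
When \eqref{good} holds, $A$ and $\widehat n_\tau$ are positive, hence so is $W_\tau$, and
\[
\ln\frac{\widehat\theta_\tau}{\theta}=\ln\frac{A}{m_\tau}-\ln\frac{\widehat n_\tau}{m_\tau}-\ln\frac{\theta A}{W_\tau}.
\]
Since $|\ln(1+w)|\leq2|w|$ for $|w|\leq1/2$, this proves \eqref{finite}.

Finally, $\rho_{\tau_n}\to0$ by \ref{Cmises}, while \ref{Crate} and \eqref{atrisk} give
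\[
m_{\tau_n}=\sum_{i=1}^n\big(1-q_F(\tau_n\,|\,z_i)\big)S(\tau_n\,|\,z_i)\,S_C(\tau_n\,|\,z_i)\to\infty .
\]
As $\varepsilon$ is arbitrary in \eqref{finite}, we obtain $\widehat\theta_{\tau_n}\to\theta$ in probability. \qed

\subsection{Proof of Theorem \ref{thHall}}

Below, $c_3$ and $c_4$ are positive constants which do not depend on $i$ or $n$. The probabilities $\PP(t_i>x_1)\geq S_0(x_1)^{\varrho_2}S_C(x_1\,|\,z_i)$ are bounded away from zero. For $t>x_1$, the hazard of $t_i$ satisfies
\[
h_i(t)+h_C(t\,|\,z_i)\leq\frac{a_2}{\theta t}+\varrho_2c_1t^{-1-\alpha\varrho_1/\theta}+c_2t^{-1-\mu}.
\]
The last two terms are integrable on $(x_1,\infty)$, so $\PP(t_i>t)\geq c_3t^{-a_2/\theta}$. Moreover, $h_i(t)\geq\varrho_1/(2\theta t)$ for large $t$. Put $\eta_n=(\ln n/n)^{1-a_2/d}\leq1$. By \eqref{identity} and \ref{Chall}, for large $n$,
\[
m_{\tau_n}\geq c_4n\tau_n^{-a_2/\theta}=c_4\frac{\ln n}{\eta_n},
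\qquad
\rho_{\tau_n}^2\leq c_1^2\Big(\frac{\ln n}{n}\Big)^{1-a_1/d}\leq c_1^2\eta_n .
\]
Apply \eqref{finite} with $\varepsilon_n=\eta_n^{1/2}(\ln n)^{-1/4}$, noting that $\varepsilon_n\to0$ and $\rho_{\tau_n}\to0$. For large $n$, with probability at least $1-3/(c_4\sqrt{\ln n})$, the variable $w=\ln(\widehat\theta_{\tau_n}/\theta)$ satisfies $|w|\leq2\theta\rho_{\tau_n}+4\varepsilon_n\leq1$. On this event,
\[
\KK(\widehat\theta_{\tau_n},\theta)=e^w-1-w\leq w^2\leq(2\theta c_1+4)^2\eta_n ,
\]
which proves the theorem. \qed

\begin{remark}\label{counter}
The factor $\varrho_1$ cannot be removed from \ref{Chall}. Take $x_0=\theta=\alpha=\gamma=1$, $r_i=\varrho_1=\varrho_2=2$, $th_0(t)=1+1/t$ and $th_C(t\,|\,z_i)=2$. Case (a) gives $\tau=\tau_n=(n/\ln n)^{1/8}$, and the rate would be $\tau^{-4}$. Here $\PP(t_i>t)\asymp t^{-4}$, so that $m_\tau\asymp n\tau^{-4}=\tau^4\ln n$ and
\[
\EE(\widehat n_\tau-W_\tau)=\EE(A-W_\tau)=2n\int_\tau^\infty t^{-2}\,\PP(t_1>t)\,dt\asymp m_\tau/\tau .
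\]
The $i$-th term of $W_\tau$ lies between $0$ and $A_i$, so $\Var W_\tau\leq2m_\tau$ by \eqref{second}. Since $\sqrt{m_\tau}=o(m_\tau/\tau)$, Chebyshev's inequality shows that $1-\widehat\theta_\tau\asymp\tau^{-1}$ with probability tending to one. The loss is therefore of order $\tau^{-2}$.
\end{remark}

\end{document}
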